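\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{times}
\usepackage[round]{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tv}{\operatorname{TV}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Sine Waves Give a Short Proof of the Hardness of Random Smoothing for $\ell_p$ Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum, Dick, Manoj and Zhang proved that random smoothing needs large noise to withstand $\ell_p$ attacks with $p>2$. If noise $\eta\in\reals^d$ certifies radius $\epsilon$ from score gap $\delta$ for every base classifier, then 99\% of its coordinates have second moment $\Omega(\epsilon^2d^{1-2/p}(1-\delta)/\delta^2)$. We give a short, self-contained proof of this theorem and of the accompanying bounds on the total magnitude and the tail of the noise. Smoothing turns a sine wave into a damped sine wave. Robustness forces substantial damping, whereas small noise barely damps a wave that points to a random corner of the cube. The resulting inequality yields all three bounds, for every $d$ and $\delta$ at once, and lowers the constant in the magnitude bound from $800$ to $16$.
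\end{abstract}

\section{Introduction}

Random smoothing defends a classifier by adding noise to its input and returning the most probable label \citep{lecuyer,li,cohen}. Its certificates require no knowledge of the classifier beyond the label probabilities. Against $\ell_2$ attacks, Gaussian noise of constant variance per pixel certifies a radius that does not depend on the dimension. \citet{blum} showed that no noise distribution does the same against $\ell_p$ attacks with $p>2$. This paper gives a simpler proof of their theorem.

\medskip
\noindent\textbf{The existing proof.}
\citet{blum} first reduce robustness to a condition on total variation distance. They then prove two one-dimensional moment bounds, one by Chebyshev's inequality for large score gaps and one by an interval-covering argument for small gaps. These are applied along the rows of a Hadamard matrix, after rounding the dimension down to a power of two. The bound for individual coordinates comes from applying the result to marginals of the noise. The tail bound comes from repeating the argument for first moments and estimating a ratio of Gamma functions. We know of no simpler proof of the full theorem in the literature; Section~\ref{sec:related} discusses arguments for special cases and for other statements.

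\medskip
\noindent\textbf{Preliminaries.}
Let $\cD$ be a distribution on $\reals^d$ and let $\eta\sim\cD$. Let $f:\reals^d\to\cY$ be a possibly randomized base classifier, where $\cY$ contains at least two labels, called $0$ and $1$. Label $y$ has score $G_y(x)=\Pr(f(x+\eta)=y)$ at $x$. The smoothed classifier $g$ returns a label of largest score, and the score gap $\Delta(x)$ is the largest score minus the second largest.

We write $\cD+v$ for the law of $\eta+v$, and $\tv(P,Q)=\sup_B|P(B)-Q(B)|$. Thus $|\E_Ph-\E_Qh|\le2\tv(P,Q)$ for every measurable $h$ with $|h|\le1$. For $S\subseteq[d]$, the vector $\eta_S$ consists of the coordinates of $\eta$ in $S$. Throughout, $\epsilon>0$, $0<\delta<1$ and $2\le p\le\infty$, with $1/\infty=0$.\footnote{At $\delta=1$ the lower bounds are zero. At $\delta=0$ no distribution satisfies either hypothesis below: it would then do so for every $\delta>0$, and letting $\delta\to0$ in Lemma~\ref{lem:main} would give $0\ge1/4$.}

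\begin{definition}[robust and invariant noise]
The distribution $\cD$ is \emph{$(\epsilon,\delta)$-robust in $\ell_p$} if, for every randomized base classifier, $g(x+v)=g(x)$ whenever $\Delta(x)>\delta$ and $\norm{v}_p\le\epsilon$. It is \emph{$(\epsilon,\delta)$-invariant in $\ell_p$} if $\tv(\cD,\cD+v)\le\delta$ whenever $\norm{v}_p\le\epsilon$.
\end{definition}

These are the two hypotheses used by \citet{blum}, who show that the first implies the second. Our proof works from either one directly and does not use that implication.

\subsection{Our results}

\paragraph{Lower bound on noise magnitude.}
The first theorem contains Theorem~1.2 of \citet{blum} (arXiv numbering), which has $(1-\delta)/800$ in place of $(1-\delta^2)/16$.

\begin{restatable}{theorem}{thmMagnitude}\label{thm:magnitude}
Let $p\ge2$. If $\cD$ is $(\epsilon,\delta)$-robust or $(\epsilon,\delta)$-invariant in $\ell_p$, then
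\[
\E\norm{\eta}_2^2\ \ge\ \frac{\epsilon^2d^{2-2/p}}{16}\cdot\frac{1-\delta^2}{\delta^2}.
\]
\end{restatable}

\paragraph{Coordinates and tails.}
The second theorem contains their hardness result, Theorem~1.3.

\begin{restatable}[hardness of random smoothing]{theorem}{thmHardness}\label{thm:hardness}
Let $p>2$, and let $\cD$ be $(\epsilon,\delta)$-robust or $(\epsilon,\delta)$-invariant in $\ell_p$.
\begin{enumerate}
\item[(a)] For at least 99\% of the indices $j\in[d]$,
\[
\E\eta_j^2\ \ge\ \frac{\epsilon^2d^{1-2/p}}{1600}\cdot\frac{1-\delta^2}{\delta^2}.
\]
\item[(b)] Put $a=\epsilon(1-\delta)/(16\delta)$ and $q=2p/(p-2)$, with $q=2$ for $p=\infty$. If all coordinates of $\eta$ have the same law $\cD'$, then
\[
\Pr_{\zeta\sim\cD'}(|\zeta|>s)\ \ge\ (a/s)^q\qquad\text{for some } s>a\,d^{1/2-1/p}.
\]
\end{enumerate}
\end{restatable}

The original form of (b) is stated for i.i.d.\ coordinates and asserts only $s>a$. \citet{blum} express it by calling $\cD'$ heavy-tailed. This must be read asymptotically, since a wide enough Gaussian meets the hypotheses in any fixed dimension. The larger threshold in (b) makes that reading precise: a single law $\cD'$ serving for infinitely many $d$ would have $\limsup_{s\to\infty}s^q\Pr(|\zeta|>s)\ge a^q$, and so could not be sub-exponential.

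\subsection{Technical overview}

\noindent\textbf{A sinusoidal classifier.}
Suppose the two label probabilities of the base classifier differ by a sine wave of frequency $\xi$. After smoothing, the two scores differ by a sine wave of the same frequency and of amplitude $\rho=|\E e^{\ii\xi^\top\eta}|$. Two points placed symmetrically about a zero of this wave receive opposite labels. If they differ by $v$, both have score gap $\rho\,|\sin(\xi^\top v/2)|$. This number is therefore at most $\delta$ for every allowed attack $v$.

\medskip
\noindent\textbf{A random corner of the cube.}
Take $v$ and $\xi$ parallel to a vector $u$ of signs, and scale $\xi$ so that $\xi^\top v$ is of order $\delta$. Then $\rho$ must stay below $1$ by a definite amount, so $\xi^\top\eta$ cannot be concentrated near zero. On average over $u$, the square of $u^\top\eta$ equals $\norm{\eta}_2^2$, whatever the dependence among the coordinates. Hence $\norm{\eta}_2$ is large.

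\medskip
\noindent\textbf{Summary of the simplification.}
The sine wave does the work of the reduction to total variation and of both one-dimensional bounds. Averaging over signs removes the Hadamard construction and the rounding of $d$. Because the sine is bounded, we obtain a lower bound on a \emph{truncated} second moment. This controls first and second moments together, so the tail bound needs only a union bound in addition.

\section{Related Works}\label{sec:related}

\noindent\textbf{Limits of random smoothing.}
The closest work is \citet{blum}. Besides the statements, we take three ideas from it: attacking along corners of the cube, restricting to the coordinates of smallest second moment, and reaching the tail through $\E\norm{\eta}_\infty$. \citet{kumar} give a short argument with half-spaces and Chebyshev's inequality for i.i.d.\ symmetric noise with continuous support. For two classes it yields variance at least $\epsilon^2d^{1-2/p}(1-\delta)$, without the factor $\delta^{-2}$. \citet{yang} use metric embeddings and cotype to prove a different impossibility theorem, which also covers input-dependent noise. \citet{zheng} bound the noise under a R\'enyi-divergence hypothesis, and \citet{hayes} and \citet{wu} treat particular families of distributions.

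\medskip
\noindent\textbf{Differential privacy.}
Invariance is the same as $(0,\delta)$-differential privacy of the mechanism $x\mapsto x+\eta$. \citet{geng} bound the noise of such mechanisms through linear programming. \citet{edmonds} and \citet{nikolov} derive high-dimensional lower bounds for private mechanisms from variance bounds in each direction.

\medskip
\noindent\textbf{Characteristic functions.}
Our tools are classical. Testing total variation against a single frequency is a standard device; see, for example, \citet{davies}. Applied to a distribution and its translate, it is the usual proof of the Riemann--Lebesgue lemma, and \citet[Section~5]{kosov} also use this link between shifts and Fourier transforms. The invariant case of Lemma~\ref{lem:wave} is therefore not new. Neither is comparing a characteristic function with a second moment, nor averaging over signs, which also underlies the notion of cotype. Our contribution is to use the sine wave itself as the hard classifier, and to show that these tools give the whole theorem.

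\section{Analysis of Main Results}

In this section $\cD$ is $(\epsilon,\delta)$-robust or $(\epsilon,\delta)$-invariant in $\ell_p$. We assume no density, symmetry or independence, and moments may be infinite.

\subsection{Analysis of Theorem~\ref{thm:magnitude}}

We first show that the noise damps sine waves.

\begin{lemma}\label{lem:wave}
For all $\xi,v\in\reals^d$ with $\norm{v}_p\le\epsilon$, we have $\sin(\xi^\top v/2)\cdot\E\cos(\xi^\top\eta)\le\delta$.
\end{lemma}

\begin{proof}
Write $\E e^{\ii\xi^\top\eta}=\rho e^{\ii\alpha}$ with $\rho\ge0$, and let $h(x)=\sin(\xi^\top x-\alpha)$. Then
\[
H(x):=\E h(x+\eta)=\operatorname{Im}\bigl(e^{\ii(\xi^\top x-\alpha)}\rho e^{\ii\alpha}\bigr)=\rho\sin(\xi^\top x)
\]
is an odd function. Since $|\E\cos(\xi^\top\eta)|\le\rho$, it suffices to show that $|H(v/2)|\le\delta$.

If $\cD$ is invariant, then $2|H(v/2)|=|H(v/2)-H(-v/2)|\le2\tv(\cD+v,\cD)\le2\delta$.

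If $\cD$ is robust, let $f(x)$ be $1$ with probability $(1+h(x))/2$ and $0$ otherwise. Then $G_1-G_0=H$ and $\Delta=|H|$. Were $|H(v/2)|>\delta$, we would have $\Delta(-v/2)>\delta$ and $g(-v/2)\ne g(v/2)$, contrary to robustness.
\end{proof}

Averaging over the corners of a cube gives the inequality from which everything else follows.

\begin{lemma}\label{lem:main}
Let $S\subseteq[d]$ have $m\ge1$ elements, and put $r=\epsilon m^{1-1/p}/(2\delta)$. Then
\[
\E\min\Bigl\{\frac{\norm{\eta_S}_2^2}{r^2},\,1\Bigr\}\ \ge\ \frac{1-\delta^2}{4}.
\]
\end{lemma}

\begin{proof}
Let $\theta=2\arctan\delta$, so that $\sin\theta=2\delta/(1+\delta^2)$ and $\lambda:=\theta/(2\delta r)\le1/r$. Let $u\in\reals^d$ have entries $\pm1$ on $S$ and $0$ elsewhere. The vectors $v=\epsilon m^{-1/p}u$ and $\xi=2\lambda u$ satisfy $\norm{v}_p=\epsilon$ and $\xi^\top v/2=\theta$. By Lemma~\ref{lem:wave}, $\E\cos(2\lambda u^\top\eta)\le\delta/\sin\theta=(1+\delta^2)/2$. Equivalently,
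\[
\E\sin^2(\lambda u^\top\eta)\ \ge\ \frac{1-\delta^2}{4}.
\]
Now average over the $2^m$ choices of $u$. For each fixed $\eta$, the average of $\sin^2(\lambda u^\top\eta)$ is at most $1$. It is also at most the average of $(u^\top\eta)^2/r^2$, which is $\norm{\eta_S}_2^2/r^2$ because the cross terms cancel.
\end{proof}

\thmMagnitude*

\begin{proof}
Take $S=[d]$ in Lemma~\ref{lem:main} and drop the truncation, obtaining $\E\norm{\eta}_2^2\ge r^2(1-\delta^2)/4$.
\end{proof}

\subsection{Analysis of Theorem~\ref{thm:hardness}}

\begin{proof}[Proof of (a)]
Order the coordinates so that $\E\eta_1^2\le\dots\le\E\eta_d^2$, and apply Lemma~\ref{lem:main} to $S=[m]$ with $m=\lceil d/100\rceil$. Each of the $d-m+1\ge0.99d$ indices $j\ge m$ satisfies
\[
\E\eta_j^2\ \ge\ \frac{\E\norm{\eta_S}_2^2}{m}\ \ge\ \frac{\epsilon^2m^{1-2/p}}{16}\cdot\frac{1-\delta^2}{\delta^2},
\]
and $m^{1-2/p}\ge d^{1-2/p}/100$.
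\end{proof}

\begin{proof}[Proof of (b)]
Put $b=a\,d^{1/2-1/p}=a\,d^{1/q}$. Since $\min\{t^2,1\}\le t$ for $t\ge0$, Lemma~\ref{lem:main} with $S=[d]$ gives
\[
\E\norm{\eta}_\infty\ \ge\ \frac{\E\norm{\eta}_2}{\sqrt d}\ \ge\ \frac{r(1-\delta^2)}{4\sqrt d}\ =\ 2(1+\delta)b\ >\ 2b.
\]
If (b) failed, the union bound and $q\ge2$ would give $\Pr(\norm{\eta}_\infty>s)\le d(a/s)^q=(b/s)^q\le(b/s)^2$ for all $s>b$. Then $\E\norm{\eta}_\infty\le b+\int_b^\infty(b/s)^2\,ds=2b$, a contradiction.
\end{proof}

\section{Conclusions}

The magnitude, coordinate and tail bounds of \citet{blum} all follow from Lemma~\ref{lem:main}. Its proof also shows how little of the hypothesis is needed. It is enough that the noise protect binary sinusoidal classifiers whose frequencies are explicit multiples of sign vectors, and only the phases of these classifiers depend on the noise.

The shorter proof loses little in the constant. As \citet{blum} observed, Gaussian noise nearly attains the lower bound. Indeed, $\mathcal N(0,\sigma^2I)$ is within total variation distance $\norm{v}_2/(\sqrt{2\pi}\,\sigma)$ of its translate by $v$, so it is $(\epsilon,\delta)$-invariant in $\ell_p$ for $\sigma^2=\epsilon^2d^{1-2/p}/(2\pi\delta^2)$. Letting $\delta\to0$ shows that the constant $16$ in Theorem~\ref{thm:magnitude}, which we have not optimized, cannot be lowered below $2\pi$.

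\end{document}
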